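# An Optimal Induced-Subgraph Sampling Theorem for All Graphs at the $\sqrt{|E|}$ Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized graphons model sparse graphs whose leading eigenvalues have the order of the square root of the number of edges. Signal processing on this model starts from a limit graphon, which a sparse graph sequence need not have. We prove a sampling theorem that needs no limit. Every graph with $m\ge1$ edges has an unweighted induced subgraph on $\exp(O(\epsilon^{-2}))$ nodes whose adjacency eigenvalues, multiplied by one scalar, are all within $\epsilon\sqrt{2m}$ of those of the graph. The subgraph is drawn by keeping nodes independently, with probabilities computed from the degree sequence. The approximation also holds in operator norm after a non-uniform stretch. For a fixed number of signal channels, a signal-dependent version therefore transfers smooth filters and bias-free ReLU networks of bounded depth and norm simultaneously. The exponent $\epsilon^{-2}$ is optimal, and we determine how it improves when the degrees occupy few scales. Finally, we characterize the graph families for which a bounded independent node sample recovers the spectrum of any fixed spanning subgraph, up to a small fraction of the graph's spectral radius.

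## I. Introduction

A filter or a graph neural network (GNN) for a large graph is often designed on a small subgraph. For dense graphs, this practice has a complete justification. A uniform sample of $k$ nodes from any graph is, with high probability, within $O(1/\sqrt{\log k})$ of that graph in the cut distance [1]. Eigenvalues [2], filters [3] and GNNs [4] are continuous in this distance, or in its version with signals. The errors are measured against the number of nodes, so these statements carry no information about sparse graphs.

Ji, Jian and Tay [5] developed a signal processing theory for sparse graphs from the stretched graphons of [6]. Stretching amounts to dividing the adjacency matrix by $\sqrt{2m}$, where $m$ is the number of edges. For a double sequence of graphs drawn from an almost everywhere continuous generalized graphon, they show that the normalized frequencies $\lambda_t/\sqrt{2m}$ converge. They also treat signals and filters. Their experiments use induced subgraphs of a given network, and they leave graphs with star and dust components for future work.

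This raises a basic question. *Does every graph contain a small induced subgraph that behaves like it at the scale $\sqrt{2m}$, and how small can that subgraph be?* The next example shows the difficulty.

**Example 1.** Let $G_n$ be the disjoint union of $K_{1,n^4}$, $K_{n,n^3}$ and $K_{n^2,n^2}$. Each component has $n^4$ edges and largest eigenvalue $n^2$. Any $O(\sqrt m)$ nodes span only $o(m)$ edges of the first two components, so the sequence has no limit in the stretched cut distance [6, Theorem 15]. A uniform sample with vanishing rate misses the center of the star with probability tending to one.

Instead, fix a large $\ell$ and keep the two sides of the three components with probabilities
$$(1,\ \ell^2/n^4),\qquad(\ell/n,\ \ell/n^3),\qquad(\ell/n^2,\ \ell/n^2).$$
Every edge now survives with the same probability. The sample has about $\ell^2$ nodes and three eigenvalues of size about $\ell$.

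Next, join the small side of $K_{n,n^3}$ to one side of $K_{n^2,n^2}$. The new edges move the eigenvalues of $G_n$ by at most $n^{3/2}$, which is negligible. In the sample, they form a block with about as many edges as each of the other three. A sampling rule must therefore compress the range of the degrees while keeping distinct degree scales far enough apart.

Uniform node sampling of sparse graphs is well understood through graphexes [7], [8], but it loses hubs such as the one above. Graphop methods [9], [10] cover all densities by discretizing or comparing operators, rather than by taking subgraphs.

The closest quantitative results come from numerical linear algebra. Bhattacharjee et al. [11] and Swartworth and Woodruff [12] estimate all eigenvalues within $\epsilon\sqrt{2m}$ by sampling according to degrees, rescaling each sampled row and column, and erasing some entries. Menand, Waingarten and Woodruff [13] reduce the number of nodes in this model to $O(\epsilon^{-2}\log(1/\epsilon))$. These algorithms return estimates of eigenvalues. We ask for the sampled graph itself to be a model of the large one, and the answer is different.

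Our main contributions are as follows.

- We give a sampling rule under which every graph is approximated by an unweighted induced subgraph on $\exp(O(\epsilon^{-2}))$ nodes. The error is $\epsilon\sqrt{2m}$ in operator norm, after multiplication by one scalar and a non-uniform stretch. More generally, the size depends only on the number of edges that must be deleted to bring the spectral radius below the tolerance, divided by the squared tolerance.
- We deduce the transfer of frequencies, smooth filters and bias-free ReLU networks. Signal values are rescaled by the sampling probabilities, and the sample size grows with the number of signal channels.
- We prove that the size is optimal. For degrees in $j\ge4$ dyadic intervals and small $\epsilon$, the eigenvalues require $(1+1/(j\epsilon^2))^{\Theta(j)}$ nodes in the worst case. For the operator norm statement, even an arbitrary weighted graph may need $\exp(\Omega(\epsilon^{-2}))$ nodes.
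- We characterize the graph families that admit bounded independent node samples with error small relative to the spectral radius, when the rule must also be valid for spanning subgraphs.

Section II introduces cores and elastic stretches. Section III presents the sampling theorem, and Section IV applies it to spectra and filters. Section V determines the optimal size, and Section VI gives the characterization. We conclude in Section VII. The Appendix contains the proofs.

*Notations.* Graphs are finite and simple. For $G=(V,E)$, we write $m=|E|$, $A=A_G$ for the adjacency matrix, and $G[U]$ for the subgraph induced by $U$. The positive eigenvalues of $A$ are $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$ and the negative ones are $\lambda_{-1}(G)\le\lambda_{-2}(G)\le\cdots$. Both lists are continued by zeros.

The operator norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the Frobenius or $L^2$ norm. We use $|\cdot|$ for Euclidean length, cardinality and Lebesgue measure. A signal with $f\ge1$ channels is a matrix $X\in\mathbb R^{V\times f}$ with rows $X_v$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

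## II. Cores and elastic stretches

We first isolate the edges that are responsible for the frequencies above a tolerance $\Lambda$.

**Definition 1.** Let $r\ge1$ and $\Lambda>0$. An *$(r,\Lambda)$-core* of $G$ is a set $E'\subset E$ such that
$$2|E'|\le r\Lambda^2\qquad\text{and}\qquad\|A''\|\le\Lambda,$$
where $A''$ is the adjacency matrix of $(V,E\setminus E')$. We write $d'_v$ for the degree of $v$ in $(V,E')$.

For $m\ge1$ and $0<\epsilon\le1$, the whole edge set is an $(\epsilon^{-2},\epsilon\sqrt{2m})$-core. Thus at the scale $\sqrt{2m}$, having a core is no restriction on the graph. Smaller cores give information at smaller scales, as in Section VI.

The stretch used in [5], [6] assigns the same length to every node. We let the lengths vary.

**Definition 2.** Let $(I_v)_{v\in V}$ be disjoint subsets of $\mathbb R_+$ of finite positive measure. The associated *elastic stretch* is the isometry
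$$J:\mathbb R^V\to L^2(\mathbb R_+),\qquad Jx=\sum_{v\in V}x_v\,|I_v|^{-1/2}\,1_{I_v}.$$
It acts on a signal channel by channel.

The operator $JAJ^*$ has the same nonzero eigenvalues as $A$. Its kernel equals $A_{uv}/\sqrt{|I_u||I_v|}$ on $I_u\times I_v$, and is a generalized graphon in the sense of [5]. If the $I_v$ are consecutive intervals of length $1/\sqrt{2m}$, then the kernel of $JAJ^*/\sqrt{2m}$ is the stretched canonical graphon $W_G^{\mathfrak s}$. Unlike a general isometry, $J$ commutes with the ReLU nonlinearity.

## III. Sampling and operator norm approximation

Suppose that each node $v$ is kept independently with probability $p_v$, and let $U$ be the resulting set. Signals are transferred by
$$S:\mathbb R^V\to\mathbb R^U,\qquad(Sx)_v=x_v/\sqrt{p_v}.$$
The matrix $SAS^\top$ puts the weight $1/\sqrt{p_up_v}$ on a sampled edge $uv$. To obtain an unweighted graph, we want $p_up_v$ to equal one constant $q^2$ on all edges that matter.

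On a logarithmic degree axis centered at $\Lambda$, the two ends of such an edge lie near mirror images of each other. We therefore take $\log(p_v/q)$ to be an odd function of the position of $v$. This function is constant wherever the nearby scales carry many edges, and it increases elsewhere.

**Algorithm 1** (Sampling an induced subgraph). The input is a graph with an $(r,\Lambda)$-core, a signal with $\|X\|_2\le1$, and a number $K\ge M^5$, where $M=4(r+1)$.

1. Put $w^0_v=d'_v/\Lambda^2+|X_v|^2$. With square roots taken entrywise, define $w$ by
$$\sqrt w=\sum_{i\ge0}\Big(\frac{A''}{2\Lambda}\Big)^i\sqrt{w^0}.$$
For $w_v>0$, let $\tau_v=\log(\Lambda w_v)$, and set
$$\Omega(\tau)=\sum_{v:\,w_v>0}w_v\big(e^{-|\tau-\tau_v|/2}+e^{-|\tau+\tau_v|/2}\big).$$
2. If $\Lambda\le K$, put $q=1$ and $p_v=\min\{1,K^2w_v\}$.
3. If $\Lambda>K$, put $\tau_-=\log(\Lambda/K)$ and $\tau_+=\log(\Lambda M)$. Define
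$$\omega(\tau)=\begin{cases}\min\{1,\Omega(\tau)\},&|\tau|<\tau_-,\\ 1,&\tau_-\le|\tau|\le\tau_+,\\ 0,&|\tau|>\tau_+,\end{cases}\qquad\psi(\tau)=\int_0^\tau\omega,\qquad\phi(\tau)=\tau-\psi(\tau).$$
Put $q=e^{-\phi(\tau_+)}$ and $p_v=q\,e^{\phi(\tau_v)}$, with $p_v=0$ when $w_v=0$.
4. Keep each node $v$ independently with probability $p_v$. Return $G[U]$, $SX$ and $q$.

When $E'=E$ and $X=0$, the weight $w_v$ is the degree of $v$ divided by $\Lambda^2$. The probabilities then depend only on the degree sequence and the parameters. In general, Step 1 is the iteration of Rubio de Francia [14]. It gives
$$\sum_vw_v\le M,\qquad w_v\ge d'_v/\Lambda^2+|X_v|^2,\qquad A''\sqrt w\le2\Lambda\sqrt w.\tag{1}$$

Write
$$\hat\Lambda=q\Lambda,\qquad b_{uv}=\frac{\sqrt{p_up_v}}{q},\qquad\kappa=\int_{\mathbb R}\min\{1,\Omega\}\le8M.$$
Call an edge *balanced* if $b_{uv}=1$. Part (c) of the next lemma is the main estimate. It says that the unbalanced edges are negligible even after their amplification by the sampling. The bound does not depend on the number of degree scales.

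**Lemma 1.** *Algorithm 1 has the following properties.*

*(a) We have $\min\{1,Kw_v\}\le p_v\le1$ and $\sum_vp_v\le K^2M^2e^\kappa$.*

*(b) If $\Lambda>K$, then $K\le\hat\Lambda\le Ke^{4M}$, and every $u$ with $p_u<1$ satisfies*
$$\sum_vA_{uv}p_v\le4\hat\Lambda^2\sqrt{M/K}.$$

*(c) If $\Lambda>K$, let $N_{uv}=\max\{1,b_{uv}\}$ on unbalanced edges and $N_{uv}=0$ elsewhere. Then $\|N\|\le18\Lambda$.*

We now state the sampling theorem. Its main case is $F=G$.

**Theorem 1.** *Let $G$ have an $(r,\Lambda)$-core. Let $X$ be a signal with $f$ channels and $\|X\|_2\le1$, and let $0<\eta\le1$. Run Algorithm 1 with $K=e^{7M}(17/\eta)^{f+4}$, and put*
$$k=e^{Cr}(3/\eta)^{Cf}.$$
*Then $\sum_vp_v\le k$. For each fixed spanning subgraph $F$ of $G$, the following holds with probability at least $0.9$. We have $|U|\le k$, and there are elastic stretches $J$ of $\mathbb R^V$ and $\hat J$ of $\mathbb R^U$ such that*
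$$\big\|JA_FJ^*-q^{-1}\hat JA_{F[U]}\hat J^*\big\|\le C\Lambda,\qquad\|JX-\hat JSX\|_2\le\eta.\tag{2}$$

## IV. Spectral and filter transfer

Taking the whole edge set as the core answers the question in the introduction.

**Corollary 1.** *Let $G$ be any graph with $m\ge1$ edges, and let $0<\epsilon\le1$. There are sampling probabilities and a scalar $q>0$, determined by $\epsilon$ and the degree sequence, with the following property. With probability at least $0.9$, the graph $H=G[U]$ has at most $\exp(C\epsilon^{-2})$ nodes and*
$$\Big|\frac{\lambda_t(H)}{q\sqrt{2m}}-\frac{\lambda_t(G)}{\sqrt{2m}}\Big|\le\epsilon\qquad\text{for all }t\ne0.$$

In terms of a budget of $k$ nodes, the error is $O(1/\sqrt{\log k})$.

We turn to filters. For a bounded continuous $h:\mathbb R\to\mathbb R$, let $[h]$ be the least constant such that $\|h(T_1)-h(T_2)\|\le[h]\|T_1-T_2\|$ for all bounded self-adjoint $T_1,T_2$. It is finite for smooth compactly supported $h$. This covers polynomials, after a cutoff outside the spectra involved.

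Consider networks $\mathcal N(T,X)$ with $D$ layers of the form
$$Z\mapsto\sigma\Big(\sum_ih_i(T)Z\Gamma_i\Big),\qquad\sum_i\|h_i\|_\infty\|\Gamma_i\|\le\alpha,\qquad\sum_i[h_i]\|\Gamma_i\|\le\beta.$$
Here $\sigma$ is the entrywise ReLU or the identity. The filters and weight matrices may differ between layers, and the widths are arbitrary. A single filter is the simplest case.

**Corollary 2.** *Let $s>0$ be a normalization, such as $\sqrt{2m}$ or $\lambda_1(G)$. Put $T=A/s$ and $\hat T=A_{G[U]}/(qs)$. If (2) holds for $F=G$, then all networks above simultaneously satisfy*
$$\|J\mathcal N(T,X)-\hat J\mathcal N(\hat T,SX)\|_2\le\Delta:=\alpha^D\eta+CD\alpha^{D-1}\beta\,\Lambda/s.$$
*If $X=[X_1,X_2]$ consists of inputs and targets, then the losses $\|\mathcal N(T,X_1)-X_2\|_2$ and $\|\mathcal N(\hat T,SX_1)-SX_2\|_2$ differ by at most $\Delta+\eta$.*

Hence a network that minimizes the loss on the sample is within $2(\Delta+\eta)$ of the best loss on $G$ in the same class.

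In [5], each graph is normalized by its own number of edges. Corollary 1 uses the known number $q\sqrt{2m}$ instead. This distinction is necessary, and adding isolated edges to a subgraph removes it. These edges play the role of the dust component of a graphex.

**Proposition 1.** *Write $\bar\lambda_t(G)=\lambda_t(G)/\sqrt{2|E(G)|}$ for a graph with at least one edge.*

*(a) For every such $G$ and $0<\epsilon\le1$, there is a graph $H$ with at most $\exp(C\epsilon^{-2})$ edges such that $|\bar\lambda_t(H)-\bar\lambda_t(G)|\le\epsilon$ for all $t$. It is the disjoint union of a subgraph of $G$, not necessarily induced, and a matching.*

*(b) For every $k$, there is a graph $G$ such that each induced subgraph $H$ with at most $k$ nodes and at least one edge satisfies $\max_{t=1,2}|\bar\lambda_t(H)-\bar\lambda_t(G)|\ge1/25$.*

## V. The optimal sample size

Let $k(\epsilon)$ be the least integer with the following property. Every graph $G$ with $m\ge1$ has an induced subgraph $H$ on at most $k(\epsilon)$ nodes and a scalar $a>0$ such that
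$$|a\lambda_t(H)-\lambda_t(G)|\le\epsilon\sqrt{2m}\qquad\text{for all }t\neq0.\tag{3}$$
Both $H$ and $a$ may be chosen with full knowledge of $G$. Define $k(\epsilon,j)$ in the same way for graphs whose nonzero degrees lie in at most $j$ of the intervals $[2^i,2^{i+1})$. These intervals need not be consecutive.

**Theorem 2.** *For $0<\epsilon\le2^{-12}$ and $j\ge4$,*
$$c\,j\log\Big(1+\frac1{j\epsilon^2}\Big)\le\log k(\epsilon,j)\le C\,j\log\Big(1+\frac1{j\epsilon^2}\Big).$$
*Consequently, $c\epsilon^{-2}\le\log k(\epsilon)\le C\epsilon^{-2}$.*

The size is thus polynomial in $1/\epsilon$ for any fixed number of degree scales, however far apart they are. With no bound on the number of scales, there is an exponential gap between estimating the spectrum from a sample [13] and realizing it as the spectrum of a sample.

For the operator norm statement (2), edge weights do not improve the order of the exponent. This parallels the lower bound for weak regularity partitions in [15].

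**Theorem 3.** *For $0<\epsilon\le2^{-12}$, there is a graph $G$ with the following property. If a real symmetric $k\times k$ matrix $B$ and elastic stretches $J,\hat J$ satisfy $\|JAJ^*-\hat JB\hat J^*\|\le\epsilon\sqrt{2m}$, then $k\ge\exp(c\epsilon^{-2})$.*

## VI. Which large networks can be sampled

Corollary 1 says little when $\lambda_1(G)$ is much smaller than $\sqrt m$. We now ask for an error that is small relative to $\lambda_1(G)$.

A *design* is a vector of probabilities $(p_v)$ for independent node sampling, and its *size* is $\sum_vp_v$. An estimator tailored to a single graph could simply store the answer. We exclude this by requiring validity for each spanning subgraph, as Theorem 1 provides.

**Theorem 4.** *Let $\mathcal G$ be a family of graphs, each with at least one edge. The following are equivalent.*

*(a) For every $\epsilon>0$, there is $r$ such that one can delete at most $r\lambda_1(G)^2$ edges from each $G\in\mathcal G$ and leave spectral radius at most $\epsilon\lambda_1(G)$.*

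*(b) For every $\epsilon>0$, there is $k$ such that each $G\in\mathcal G$ has a design of size at most $k$ and a scalar $q>0$ with the following property. For each spanning subgraph $F$, with probability at least $0.9$,*
$$\sup_{t\ne0}|q^{-1}\lambda_t(F[U])-\lambda_t(F)|\le\epsilon\lambda_1(G).$$

*(c) For every $\epsilon>0$, there is $k$ such that each $G\in\mathcal G$ has a design of size at most $k$ and a function $\hat\lambda$ of labeled graphs with the following property. For each spanning subgraph $F$, with probability at least $2/3$,*
$$|\hat\lambda(F[U])-\lambda_1(F)|\le\epsilon\lambda_1(G).$$

The function in (c) may depend on $G$ and may reweight the sample in any way. So whenever any estimator succeeds with bounded samples, plain induced subgraphs succeed too. Condition (a) also explains the square-root normalization of [5]. Bounded sampling is possible exactly when the leading frequencies are carried by $O(\lambda_1^2)$ edges.

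**Example 2.** Condition (a) holds whenever $\lambda_1(G)/\sqrt m$ is bounded below, since all edges may be deleted. This covers dense sequences, sequences converging in the stretched cut distance, and Example 1.

It also holds for many graphs with $\lambda_1=o(\sqrt m)$. Suppose that each graph is a union of $a$ forests and that its ordered degrees satisfy $d_{(i)}\le b\,d_{(1)}i^{-\gamma}$, for fixed $a,b,\gamma>0$. Deleting the edges at the $i$ nodes of largest degree removes at most $i\,d_{(1)}\le i\lambda_1^2$ edges. A forest of maximum degree $d$ has spectral radius at most $2\sqrt d$. The remaining graph therefore has spectral radius at most $2a\sqrt b\,i^{-\gamma/2}\lambda_1$.

Condition (a) fails for $d$-regular graphs on $n$ nodes with $1\le d=o(n)$. Deleting $O(d^2)$ edges leaves average degree, and hence spectral radius, $(1-o(1))d$.

## VII. Conclusion

At the scale $\sqrt{2m}$, every graph is modeled by an induced subgraph whose size depends only on the accuracy. We found this size up to a constant in the exponent, transferred filters and networks to the sample, and characterized when relative accuracy is possible. The constants in our bounds are large, and we have not tested the sampling rule numerically.

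One question remains open. Our lower bounds do not exclude that the normalized eigenvalues alone can always be matched by a simple graph with polynomially many edges in $1/\epsilon$, if that graph need not be an induced subgraph.

## Appendix: Proofs of theoretical results

We use three standard facts.

- If $|B_{uv}|\le N_{uv}$ for all $u,v$, then $\|B\|\le\|N\|$.
- (Schur test.) If $N$ is symmetric and entrywise nonnegative, and $Nz\le az$ for a positive vector $z$, then $\|N\|\le a$.
- (Weyl's inequality.) The $t$-th eigenvalues of two self-adjoint finite-rank operators differ by at most the norm of their difference.

### Proof of Lemma 1

If $\Lambda\le K$, part (a) is immediate from (1). Assume $\Lambda>K$.

The functions $\psi$ and $\phi$ are odd, nondecreasing and $1$-Lipschitz. Moreover, $\phi$ is constant on $[\tau_-,\tau_+]$ and $\psi$ is constant on $[\tau_+,\infty)$. By (1), $\tau_v\le\tau_+$. The definitions give
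$$p_v=\hat\Lambda w_ve^{-\psi(\tau_v)},\qquad e^{\psi(\tau_-)}=\hat\Lambda/K,\qquad e^{\psi(\tau_+)}=M\hat\Lambda.\tag{4}$$
Since $0\le2\psi(\tau_-)\le\kappa$, we have $K\le\hat\Lambda\le Ke^{\kappa/2}\le Ke^{4M}$.

*(a)* Monotonicity of $\phi$ gives $p_v\le1$. If $w_v\ge1/K$, then $\tau_v\in[\tau_-,\tau_+]$ and $p_v=1$. If $0<w_v<1/K$, then $\tau_v<\tau_-$, and (4) gives $p_v\ge Kw_v$. Since $-\psi\le\psi(\tau_+)$ everywhere,
$$p_v\le M\hat\Lambda^2w_v.\tag{5}$$
Summing over $v$ gives $\sum_vp_v\le M^2\hat\Lambda^2\le K^2M^2e^\kappa$.

*(b)* Let $p_u<1$, so that $w_u<1/K$. By (4), the nodes with $\tau_v\ge-\tau_-$ have total probability at most $\hat\Lambda^2M/K$.

Every other node has $p_v\le qe^{\phi(-\tau_-)}=q^2$. Taking the geometric mean with (5), it also has $p_v\le q\hat\Lambda\sqrt{Mw_v}$. Among these nodes, the neighbors of $u$ along core edges contribute at most $q^2d'_u\le\hat\Lambda^2/K$. By (1), the remaining neighbors contribute at most
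$$q\hat\Lambda\sqrt M\,(A''\sqrt w)_u\le2\hat\Lambda^2\sqrt{M/K}.$$
The three contributions sum to at most $4\hat\Lambda^2\sqrt{M/K}$.

*(c)* When $w_u,w_v>0$, we have $b_{uv}=e^{(\phi(\tau_u)+\phi(\tau_v))/2}$.

First consider the edges with $b_{uv}<1$. Those outside the core form a graph of spectral radius at most $\Lambda$. A core edge with $b_{uv}<1$ has $\tau_u+\tau_v<0$, so
$$d'_ud'_v\le\Lambda^4w_uw_v<\Lambda^2.$$
The sum of $\sqrt{d'_v}$ over such edges at $u$ is at most $\Lambda\sqrt{d'_u}$. By the Schur test, these edges also form a graph of spectral radius at most $\Lambda$. This is the bound of Berman and Zhang [16], and a similar threshold on degree products is used in [11]. Thus the edges with $b_{uv}<1$ contribute at most $2\Lambda$ to $\|N\|$.

Now let $b_{uv}>1$. Then $\phi(-\tau_v)<\phi(\tau_u)$, and hence
$$-\tau_+\le-\tau_v<\tau_u\le\tau_+.$$
There is a point $z\in(-\tau_v,\tau_u)$ with $\omega(z)<1$, and therefore with $\Omega(z)<1$.

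Put $\Omega_+=\max\{1,\Omega\}$, $s_v=\psi(\tau_v)$ and $\tilde w_v=w_v/\Omega_+(\tau_v)$. The function $\log\Omega$ is even and $\frac12$-Lipschitz, and so is $\log\Omega_+$. The derivative of $\log\Omega_+$ vanishes almost everywhere on $\{\Omega\le1\}$. Thus $|(\log\Omega_+)'|\le\omega/2$ almost everywhere on $[-\tau_+,\tau_+]$. Integrating from $z$ in both directions gives
$$\Omega_+(\tau_u)\,\Omega_+(\tau_v)\le e^{(s_u+s_v)/2}.$$
Since $s_u+s_v\ge0$, equation (4) yields
$$b_{uv}=\Lambda\sqrt{w_uw_v}\,e^{-(s_u+s_v)/2}\le\Lambda\sqrt{\tilde w_u\tilde w_v}\,e^{-|s_u+s_v|/4}.\tag{6}$$

It remains to bound the matrix on the right of (6), indexed by the nodes with $|\tau_v|\le\tau_+$. All sums below run over these nodes. For $|\tau|\le\tau_+$,
$$\omega(\tau)\ge\frac{\Omega(\tau)}{\Omega_+(\tau)}\ge\sum_v\tilde w_ve^{-|\tau-\tau_v|}.$$
Fix $s\in\mathbb R$, multiply by $e^{-|s+\psi(\tau)|/4}$, and integrate over $[-\tau_+,\tau_+]$. Since $\psi'=\omega$, the left side is at most $\int_{\mathbb R}e^{-|y|/4}\,dy=8$. On the right, use $|\psi(\tau)-s_v|\le|\tau-\tau_v|$ and $\tau_+\ge1$. We obtain
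$$8\ge\sum_v\tilde w_ve^{-|s+s_v|/4}\int_0^1e^{-5y/4}\,dy\ge\frac12\sum_v\tilde w_ve^{-|s+s_v|/4}.$$
Taking $s=s_u$, the Schur test with the vector $\sqrt{\tilde w}$ bounds the matrix in (6) by $16\Lambda$. Hence $\|N\|\le18\Lambda$. ∎

To prove Theorem 1, we need two more lemmas. The first uses Rudelson's symmetrization argument, as in [17], arranged so that the number of nodes of $G$ does not appear.

**Lemma 2.** *Let $R$ be a symmetric matrix whose indices are sampled independently with probabilities $p_v>0$. Suppose that every $u$ with $p_u<1$ satisfies*
$$\sum_vR_{uv}^2\le\gamma p_u\qquad\text{and}\qquad R_{uv}^2\le\gamma p_up_v\ \text{ for all }v.$$
*Then $\mathbb E\|SRS^\top\|\le C\big(\|R\|+\sqrt\gamma\log(3+\sum_vp_v)\big)$.*

*Proof.* We use the matrix Khintchine inequality [18, Theorem 4.1.1]. For symmetric $n\times n$ matrices $Q_i$ and independent uniform signs $\xi_i$, it states that
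$$\mathbb E\Big\|\sum_i\xi_iQ_i\Big\|\le\sqrt{2\log(2n)}\,\Big\|\sum_iQ_i^2\Big\|^{1/2}.$$

Let $Z$ be a fixed matrix with rows $z_u$. Let $\mu$ be the maximum of $|z_u|^2/p_u$ over the sampled $u$ with $p_u<1$, or $0$ if there is none. The matrix $(SZ)^\top SZ=\sum_{u\in U}z_u^\top z_u/p_u$ has mean $Z^\top Z$, and its terms with $p_u=1$ are deterministic.

Symmetrize the other terms and condition on $U$. They act on a space of dimension at most $|U|$, and the sum of their squares has norm at most $\mu\|SZ\|^2$. Therefore
$$\mathbb E\|SZ\|^2\le\|Z\|^2+2\,\mathbb E\Big[\sqrt{2\mu\log(2|U|+2)}\,\|SZ\|\Big].$$
Using $2xy\le2x^2+y^2/2$ and rearranging,
$$\mathbb E\|SZ\|^2\le2\|Z\|^2+8\,\mathbb E\big[\mu\log(2|U|+2)\big].\tag{7}$$

The diagonal of $SRS^\top$ has norm at most $\max\{\|R\|,\sqrt\gamma\}$. The off-diagonal part of $R$ is four times the average, over all index sets $I$, of its $I\times I^c$ block padded with zeros. It therefore suffices to bound $\mathbb E\|S_1R_IS_2^\top\|$, where $R_I$ is one such block. Here $S_1,S_2$ correspond to the independent samples $U_1=U\cap I$ and $U_2=U\setminus I$.

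Applying (7) to $R_I^\top$ gives
$$\mathbb E\|R_IS_2^\top\|^2\le2\|R\|^2+8\gamma\,\mathbb E\log(2|U_2|+2).$$
Now condition on $U_2$ and apply (7) to $Z=R_IS_2^\top$. For $p_u<1$, the quantity
$$\zeta_u=|z_u|^2/p_u=\sum_{v\in U_2}\frac{R_{uv}^2}{p_up_v}$$
is a sum of independent terms in $[0,\gamma]$, with total mean at most $\gamma$. Hence $\mathbb Ee^{\zeta_u/\gamma}\le e^2$. By Jensen's inequality and the independence of $U_1$ and $U_2$,
$$\mathbb E[\mu\mid U_1]\le\gamma\big(2+\log(|U_1|+1)\big).$$
Together, these bounds give
$$\mathbb E\|S_1R_IS_2^\top\|^2\le4\|R\|^2+C\gamma\,\mathbb E\log^2(3+|U|).$$
The function $\log^2$ is concave on $[3,\infty)$, and the lemma follows. ∎

Fix a spanning subgraph $F$, and let $A'_F$ be the adjacency matrix of its core edges. Let $\Theta$ be the diagonal matrix of the eigenvalues of $A'_F/\Lambda$ that exceed $1$ in modulus. Let $\Phi$ have corresponding orthonormal eigenvectors as columns. Put
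$$Y=\Phi\Theta,\qquad L=\Phi\Theta\Phi^\top=Y\Theta^{-1}Y^\top.$$
Since $\|A'_F/\Lambda\|_2^2\le r$, the rank $\rho$ of $L$ is at most $M$, and $\|\Theta\|\le\sqrt M$. Row $v$ of $A'_F/\Lambda$ has squared length at most $w_v$. Hence
$$|\Phi_v|^2\le|Y_v|^2=|L_v|^2\le w_v,\qquad L_{uv}^2\le w_uw_v,\qquad\|A_F/\Lambda-L\|\le2.\tag{8}$$

**Lemma 3.** *For every $K\ge M^5$, Algorithm 1 satisfies $\mathbb E\|A_{F[U]}/\hat\Lambda-SLS^\top\|\le C$.*

*Proof.* If $\Lambda\le K$, every endpoint of a core edge has $w_v\ge K^{-2}$, and so $p_v=1$. The matrix $L$ is supported on these nodes. Thus the matrix in question is a principal submatrix of $A_F/\Lambda-L$, and its norm is at most $2$.

Let $\Lambda>K$, and define
$$R_{uv}=b_{uv}(A_F)_{uv}/\Lambda-L_{uv}.$$
This matrix is supported on the nodes with $p_v>0$, and $SRS^\top=A_{F[U]}/\hat\Lambda-SLS^\top$. Since $|b_{uv}-1|\le N_{uv}$ on edges, Lemma 1(c) and (8) give $\|R\|\le20$.

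By Lemma 1(a), $w_v/p_v\le M$ whenever $p_v>0$, and $w_u/p_u\le1/K$ if also $p_u<1$. For such $u$, Lemma 1(b) and (8) give
$$\frac1{p_u}\sum_vR_{uv}^2\le8\sqrt{\frac MK}+\frac2K,\qquad\frac{R_{uv}^2}{p_up_v}\le\frac2{K^2}+\frac{2M}K.$$
So Lemma 2 applies with $\gamma=10\sqrt{M/K}$. Finally, $\log(3+\sum_vp_v)\le C(M+\log K)$, and $(M/K)^{1/4}(M+\log K)\le C$ for $K\ge M^5$. ∎

### Proof of Theorem 1

Lemma 1(a) gives $30\sum_vp_v\le k$ for a suitable $C$. By Markov's inequality and Lemma 3, each of the events
$$|U|\le k,\qquad\|A_{F[U]}/\hat\Lambda-SLS^\top\|\le C\tag{9}$$
has probability at least $29/30$. It remains to align $L$ with $SLS^\top$, and $X$ with $SX$. We use unbiased rounding to a lattice, a device also used to compress inner products in [19].

*Step 1: labels.* For $w_v>0$, put
$$\pi_v=w_v/M+|X_v|^2,\qquad y_v=Y_v/\sqrt{\pi_v},\qquad x_v=X_v/\sqrt{\pi_v}.$$
Then $\sum_v\pi_v\le2$, $\pi_v\le2w_v$, $|y_v|\le\sqrt M$ and $|x_v|\le1$.

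Round the coordinates of $y_v$ independently to neighboring integers, without bias, to obtain $y\in\mathbb Z^\rho$. Replace $x_v$ by a nearest point $x$ of a fixed $\eta/8$-net in the unit ball of $\mathbb R^f$. We choose the net to have at most $(17/\eta)^f$ points. Let $\nu_v$ be the distribution of the *label* $a=(y,x)$. These distributions do not depend on $U$.

Every label has $|y|\le\sqrt M+\sqrt\rho\le2\sqrt M$. The number of such lattice points is at most
$$e^{4M}\sum_{y\in\mathbb Z^\rho}e^{-|y|^2}\le e^{4M}2^\rho\le e^{5M}.$$
So there are at most $n_0=e^{5M}(17/\eta)^f$ labels.

*Step 2: the mass of each label.* Define
$$\ell_a=\sum_v\pi_v\nu_v(a),\qquad\hat\ell_a=\sum_{v\in U}\frac{\pi_v\nu_v(a)}{p_v},\qquad\delta=\sum_a|\hat\ell_a-\ell_a|.$$
We have $\mathbb E\hat\ell_a=\ell_a$. Since $\pi_v/p_v\le2/K$ when $p_v<1$, the variance of $\hat\ell_a$ is at most $2\ell_a/K$. The Cauchy–Schwarz inequality gives $\mathbb E\delta\le2\sqrt{n_0/K}$.

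As $M\ge8$, our choice of $K$ satisfies $K\ge240^2M^2n_0/\eta^4$. With probability at least $29/30$, therefore,
$$\delta\le\eta^2/(4M).\tag{10}$$
Assume (9) and (10) from now on. They hold together with probability at least $0.9$.

*Step 3: the stretches.* For each label $a$, reserve an interval of length $\max\{\ell_a,\hat\ell_a\}$, with different labels receiving disjoint intervals. Divide its initial segment of length $\ell_a$ into pieces of lengths $\pi_v\nu_v(a)$. Let $I_v$ be the union, over all labels, of the pieces assigned to $v$.

Similarly, divide the initial segment of length $\hat\ell_a$ into pieces of lengths $\pi_v\nu_v(a)/p_v$ for $v\in U$. This defines sets $\hat I_v$. Nodes with $w_v=0$ receive unit intervals $I_v$ elsewhere, and their rows of $X$ and $Y$ vanish. Let $J,\hat J$ be the resulting stretches.

For $w_v>0$ we have $|I_v|=\pi_v$, and for $v\in U$ we have $|\hat I_v|=\pi_v/p_v$. So $(JY,JX)$ equals $(y_v,x_v)$ on $I_v$, and $(\hat JSY,\hat JSX)$ equals the same vector on $\hat I_v$.

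Let $(Q,Q')$ be the function equal to the label $a$ on the initial segment of length $\ell_a$, for each $a$, and zero elsewhere. Define $(\hat Q,\hat Q')$ in the same way from the lengths $\hat\ell_a$. Then
$$\|Q-\hat Q\|_2\le\sqrt{4M\delta}\le1,\qquad\|Q'-\hat Q'\|_2\le\sqrt\delta.$$
Since $\sum_a\ell_a\le2$ and $\sum_a\hat\ell_a\le3$,
$$\|JX-\hat JSX\|_2\le(\sqrt2+\sqrt3)\eta/8+\sqrt\delta\le\eta.$$

*Step 4: the operators.* Regard $JY$, $\hat JSY$, $Q$ and $\hat Q$ as operators from $\mathbb R^\rho$ to $L^2(\mathbb R_+)$. The rounding errors in different coordinates are independent, centered, and of variance at most $1/4$. For a unit vector $z\in\mathbb R^\rho$, it follows that
$$\|(JY-Q)z\|_2^2=\sum_v\pi_v\,\mathbb E_{\nu_v}\langle y_v-y,z\rangle^2\le\frac24.$$
In the same way, $\|(\hat JSY-\hat Q)z\|_2^2\le3/4$. Hence $Z=\hat JSY-JY$ has operator norm at most $3$.

Since $JY\Theta^{-1}=J\Phi$ is an isometry and $\|\Theta^{-1}\|\le1$,
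$$\|\hat JSLS^\top\hat J^*-JLJ^*\|=\|Z(J\Phi)^*+J\Phi Z^*+Z\Theta^{-1}Z^*\|\le15.$$
Combining this with (8) and (9), and multiplying by $\Lambda$, proves (2). ∎

### Proof of Corollary 1

Let $C_0\ge1$ be the constant in (2). Apply Theorem 1 with $F=G$, $E'=E$, $\Lambda=\epsilon\sqrt{2m}/C_0$, $r=C_0^2\epsilon^{-2}$, $X=0$ and $f=\eta=1$. Then use Weyl's inequality. ∎

### Proof of Corollary 2

We have $Jh(T)=h(JTJ^*)J$ and $J\sigma(Z)=\sigma(JZ)$, and likewise for $\hat J$. Both networks can therefore be evaluated on $L^2(\mathbb R_+)$. Their shift operators there differ by at most $C\Lambda/s$.

Let $e_i$ be the distance between the two signals after $i$ layers. The signal on $G$ then has norm at most $\alpha^i$, so
$$e_0\le\eta,\qquad e_{i+1}\le\alpha e_i+C\beta\alpha^i\Lambda/s.$$
This gives $e_D\le\Delta$. The same argument applies to the input $X_1$. The bound on the losses follows from the triangle inequality, because $J$ and $\hat J$ are isometries. ∎

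### Proof of Proposition 1

*(a)* Use Theorem 1 with $E'=E$, $\Lambda=\epsilon\sqrt{2m}$, $r=\epsilon^{-2}$, $X=0$ and $f=\eta=1$. If $\Lambda\le K$, then $m\le rK^2$ and we take $H=G$.

Otherwise, let $F$ consist of the balanced edges. Lemma 1(c) gives $\|A-A_F\|\le18\Lambda$. Put $\mu=q^2m=r\hat\Lambda^2/2$. The number of edges of $F[U]$ has mean at most $\mu$. By Lemma 1(b), its variance is at most
$$\mu+\sum_{u:\,p_u<1}p_u\Big(\sum_v(A_F)_{uv}p_v\Big)^2\le\mu+8\mu\hat\Lambda^2\sqrt{M/K}.$$
By Chebyshev's inequality, it exceeds $(1+\epsilon)\mu$ with probability at most $2/K^2+16\sqrt{M/K}<1/2$.

Fix a sample for which (2) holds and $F[U]$ has at most $(1+\epsilon)\mu$ edges. Add isolated edges to obtain a graph $H$ with exactly $\lceil(1+\epsilon)\mu\rceil\le\exp(C\epsilon^{-2})$ edges. This moves each eigenvalue by at most $1$. Hence
$$|\lambda_t(H)-q\lambda_t(G)|\le C\hat\Lambda=C\epsilon\sqrt{2\mu},\qquad1\le|E(H)|/\mu\le1+2\epsilon.$$
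Since $|\bar\lambda_t(G)|\le1$, we obtain $|\bar\lambda_t(H)-\bar\lambda_t(G)|\le C\epsilon$. Replacing $\epsilon$ by $\epsilon/C$ proves (a).

*(b)* Take a cubic graph of girth greater than $k$ on $n$ nodes, and add an apex joined to all of them. The resulting graph $G$ has $2m=5n$. Comparison with the star at the apex shows that $\bar\lambda_1(G)\to1/\sqrt5\approx0.447$ and $\bar\lambda_2(G)\to0$ as $n\to\infty$.

If $H$ contains the apex and $s$ other nodes, those nodes induce a forest. Then $\lambda_1(H)\ge\sqrt s$ and $|E(H)|\le2s$, so $\bar\lambda_1(H)\ge1/2$.

Otherwise, $H$ is a forest of maximum degree at most $3$. If its edges form a star, then $\bar\lambda_1(H)=1/\sqrt2$. If not, it contains an induced path on four nodes or an induced matching of two edges. Interlacing then gives $\lambda_2(H)\ge0.6\ge\lambda_1(H)/5$. Thus either $\bar\lambda_1(H)\le0.4$ or $\bar\lambda_2(H)\ge0.08$.

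In every case, the error is at least $1/25$ when $n$ is large. ∎

### Proof of Theorem 2

*Upper bound.* Run Algorithm 1 with $E'=E$, $X=0$, $\Lambda=\sqrt{2m/r}$ and $K=M^5$. Take $F=G$ in (8). By independence,
$$\mathbb E\|(S\Phi)^\top S\Phi-I\|_2^2\le\sum_{v:\,0<p_v<1}\frac{w_v^2}{p_v}\le\frac MK=M^{-4}.$$
With probability at least $1-M^{-2}$, the polar decomposition of $S\Phi$ therefore gives an isometry $\Psi$ with $\|S\Phi-\Psi\|\le1/M$. In that case,
$$\|SLS^\top-\Psi\Theta\Psi^\top\|\le3\|\Theta\|/M\le3.$$
The matrices $L$ and $\Psi\Theta\Psi^\top$ have the same nonzero eigenvalues. Lemmas 1(a) and 3, with (8) and the inequalities of Markov and Weyl, show that with probability at least $0.9$,
$$|U|\le30M^{12}e^\kappa,\qquad\sup_t|q^{-1}\lambda_t(G[U])-\lambda_t(G)|\le C\Lambda.$$
Choosing $r=C^2\epsilon^{-2}$ gives (3).

Let $g_1,\dots,g_j$ be the total weights of the nodes in the $j$ degree intervals, so that $\sum_ig_i=r$. Within one interval, the positions $\tau_v$ differ by at most $\log2$. For every $g\ge0$, direct integration gives
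$$\int_{\mathbb R}\min\{1,ge^{-|\tau|/2}\}\,d\tau\le8\log(1+g).$$
Subadditivity of $\min\{1,\cdot\}$ and concavity of the logarithm yield
$$\kappa\le16\sum_i\log(1+2g_i)\le16j\log(1+2r/j).$$
Also, $\log(30M^{12})\le C\log(1+r)\le Cj\log(1+r/j)$. Since $r=C^2\epsilon^{-2}$, the upper bound follows.

*Lower bound.* Put
$$n=\min\{\lfloor j/2\rfloor,\ \lfloor2^{-22}\epsilon^{-2}\rfloor\}\ge2,\qquad u=\frac1{n\epsilon^2}\ge2^{22}.$$
For a large integer $\beta$, take disjoint sets $P_i,Q_i$, $1\le i\le n$, with $|P_i|=\beta^i$ and $|Q_i|=\beta^{n-i}$. Form $G$ by joining $P_i$ completely to $Q_l$ whenever $i\le l$. This graph has at most $2n\le j$ distinct degrees.

Its positive eigenvalues are the singular values of the upper triangular matrix with entries $\beta^{(n+i-l)/2}$ for $i\le l$. As $\beta\to\infty$, this matrix is $\beta^{n/2}(I+o(1))$, and $m=(n+o(1))\beta^n$. Fix $\beta$ so large that
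$$\big|\lambda_t(G)/\sqrt{2m}-1/\sqrt{2n}\big|\le\epsilon\qquad(1\le t\le n).$$

Suppose that an induced subgraph $H$ satisfies (3). Let it contain $x_i$ nodes of $P_i$ and $y_i$ nodes of $Q_i$. Its first $n$ eigenvalues are the singular values of the upper triangular matrix with entries $\sqrt{x_iy_l}$. Hence a positive multiple $B$ of this matrix has all singular values in $[1-\delta,1+\delta]$, where
$$\delta=2\epsilon\sqrt{2n}=\sqrt{8/u}\le1/2.$$

The diagonal entries of $B$ are its eigenvalues, so they are at least $1-\delta$. In particular, all $x_i$ and $y_i$ are at least $1$. Each row of $B$ has length at most $1+\delta$, so $B_{i,i+1}^2\le4\delta$. Therefore
$$\frac{y_{i+1}}{y_i}=\frac{B_{i,i+1}^2}{B_{ii}^2}\le16\delta=\sqrt{2^{11}/u}\le u^{-1/4}.$$
It follows that $H$ has at least $y_1\ge u^{(n-1)/4}\ge u^{n/8}$ nodes.

If $n=\lfloor j/2\rfloor$, then $n\log u\ge cj\log(1+1/(j\epsilon^2))$. Otherwise, $n\log u\ge c\epsilon^{-2}$, which implies the same bound because $\log(1+x)\le x$. Finally, $k(\epsilon)=\sup_jk(\epsilon,j)$, so letting $j\to\infty$ gives the last assertion. ∎

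### Proof of Theorem 3

Let $n$ be the largest odd integer not exceeding $1/(64\epsilon^2)$. Let $G$ be the bipartite graph on two copies of $\{-1,1\}^n$ in which vectors on opposite sides are adjacent when their inner product is positive. Then $\sqrt{2m}=2^n$.

The coordinate functions $\varphi_i(v)=v_i/\sqrt{|V|}$ are orthonormal eigenvectors of $A/\sqrt{2m}$. For independent uniform signs $\xi_i$, their common eigenvalue is
$$\theta=\frac{\mathbb E|\xi_1+\dots+\xi_n|}{2n}\ge\frac1{4\sqrt n}\ge2\epsilon.$$
The first inequality follows from Hölder's inequality, since the fourth moment of the sum is at most $3n^2$.

Put $g_i=J\varphi_i$. By the hypothesis, $\theta g_i$ is within $\epsilon$ of the range of $\hat J$. So the projection of $g_i$ on this range has squared norm at least $3/4$. Write $h_a=|\hat I_a|^{-1/2}1_{\hat I_a}$ for $1\le a\le k$. For suitable unit vectors $z_a\in\mathbb R^n$,
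$$\frac{3n}4\le\sum_a\sum_i\langle g_i,h_a\rangle^2=\sum_a\Big\langle\sum_iz_{a,i}g_i,\ h_a\Big\rangle^2\le\sum_a\int_{\hat I_a}\Big(\sum_iz_{a,i}g_i\Big)^2.$$
The last expression equals
$$\frac1{|V|}\sum_v\sum_a\frac{|I_v\cap\hat I_a|}{|I_v|}\langle z_a,v\rangle^2.$$
The sets $\hat I_a$ are disjoint, so this is at most $\mathbb E\max_a\langle z_a,\xi\rangle^2$.

Comparison with Gaussian moments gives $\mathbb Ee^{\langle z_a,\xi\rangle^2/4}\le\sqrt2$. By Jensen's inequality, the expected maximum is at most $4\log(\sqrt2k)$. Hence $\log(\sqrt2k)\ge3n/16$, which proves the theorem. ∎

### Proof of Theorem 4

Assume (a), and let $C_0\ge1$ be the constant in (2). Using (a) with $\epsilon/C_0$, each $G\in\mathcal G$ has an $(r',\Lambda)$-core with $\Lambda=\epsilon\lambda_1(G)/C_0$ and $r'$ independent of $G$. Theorem 1 with $X=0$ and $f=\eta=1$, together with Weyl's inequality, gives (b). Clearly (b) implies (c).

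Assume (c), with $k\ge1$, and write $\lambda=\lambda_1(G)$. Let $F$ be the spanning subgraph formed by the edges with $\sqrt{p_up_v}\le1/(4k\lambda)$. Since $\sum_{uv\in E}p_up_v\le k^2/2$, at most $8k^4\lambda^2$ edges lie outside $F$.

The expected number of edges of $F[U]$ is
$$\sum_{uv\in E(F)}p_up_v\le\frac1{4k\lambda}\cdot\frac12\sqrt p^{\,\top}A\sqrt p\le\frac18.$$
Use the same sample $U$ for $F$ and for the edgeless spanning subgraph. With probability at least $1-\frac13-\frac13-\frac18>0$, the two sampled graphs coincide and the estimate is accurate for both. Hence $\lambda_1(F)\le2\epsilon\lambda$. Since $\epsilon$ is arbitrary, (a) follows. ∎
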